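\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\nul}{\varnothing}

\title{Which Entrants Can a Market Absorb?\\
Entry Robustness for the Standard Valuation Classes}
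\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang (2026) proved that an economy with indivisible goods keeps a competitive
equilibrium after the arrival of one arbitrary agent exactly when its
aggregate welfare valuation is additive. We characterize the robust economies
for every number of entrants and for each of ten standard entrant classes,
assuming quasilinear monotone preferences and at least three goods, each in
unit supply. One superadditive entrant already forces additivity. Robustness
to one subadditive or XOS entrant permits a single departure from additivity,
a discount on the grand bundle. Robustness to one submodular entrant permits
an explicit family with $m+2$ parameters on $m$ goods, and equilibrium prices
can then be chosen on one fixed path. Unit-demand entrants generate a strict
hierarchy that reaches gross substitutes at exactly $m-1$ entrants. For the
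substitutes classes, aggregate welfare does not decide robustness by itself.
We identify the missing condition, coherence, and show that it holds exactly
when the incumbents can be replaced by a representative agent in every
question of equilibrium existence after entry.
\end{abstract}

\section{Introduction}

The operator of a market seldom knows who will arrive next, but often knows
something about them. A newcomer may want only one item, may have diminishing
marginal values, or may be interested in one particular package. There may
also be several newcomers. When goods are indivisible, which incumbent
economies are sure to have market-clearing item prices after such arrivals?

Existence theory mostly treats two other questions. For a given list of
valuations, \citet{BM} reduce existence to the integrality of a linear
program. For a domain from which all agents are drawn, existence is governed
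by gross substitutes \citep{KC,GS} and, more generally, by unimodularity and
related conditions \citep{DKM,BK,JT}. \citet{Yang26} introduced the
intermediate question in which the incumbents are given and the entrant
varies. Let $v(B)$ be the largest welfare that the incumbents can obtain from
the goods in $B$. His theorem says that equilibrium survives one arbitrary
entrant if and only if $v$ is additive. He leaves open what happens for
restricted classes of entrants and for several entrants.

We answer both questions for the usual hierarchies of substitutes and
complements. Preferences are quasilinear and monotone, and there are $m\geq3$
goods, each in unit supply. The incumbents are otherwise unrestricted.
Theorem~\ref{thm:main} shows that equilibrium survives every group of at most
$k$ entrants from a class exactly under the following conditions.

\begin{center}
\small
\begin{tabular}{|l|c|l|}
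\hline
Entrant class & $k$ & Necessary and sufficient condition\\
\hline
additive & any & coherence\\
unit-demand & any & $v$ is substitutable to depth $k$; $k$-coherence\\
gross substitutes & any & $v$ satisfies gross substitutes; coherence\\
submodular & 1 & $v$ is a threshold valuation; coherence\\
XOS; subadditive & 1 & $v$ is additive up to a grand-bundle discount; coherence\\
\hline
single-minded & 1 & each bundle can be priced at the welfare loss it causes\\
supermodular & 1 & $v$ is supermodular\\
single-minded; supermodular & 2 & $v$ is additive up to a grand-bundle premium\\
superadditive; unrestricted & 1 & $v$ is additive\\
\hline
\end{tabular}
\end{center}

\noindent
For a listed class and an unlisted value of $k$, no economy is robust. The
terms are defined in Sections~\ref{sec:model} and~\ref{sec:prelim}.

The classification goes beyond the additivity theorem in four ways. First, it
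derives additivity from a weaker hypothesis, since superadditive entrants
suffice. Second, it finds the structures that lie between additivity and gross
substitutes. The main case is that of submodular entrants, where $v$ must take
the form
\[
v(B)=\min\Bigl\{\alpha,\max_{a\in B}r_a\Bigr\}
+\sum_{a\in B}(r_a-\alpha)^+
-\delta\,\one\bigl[\{a:r_a>\alpha\}\subseteq B\bigr].
\]
The single price vector of the additive case is then replaced by the path
$p_a=(r_a-\lambda)^+$. Third, it determines the effect of each additional
entrant. In particular, robustness to $m-1$ unit-demand entrants implies
robustness to any number of gross-substitutes entrants, while robustness to
$m-2$ does not. Fourth, it shows that two economies with the same $v$, both
having an equilibrium, can respond differently to entry. Coherence, a finite
list of equalities between indirect utilities, accounts for the difference.

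Three parts of the table were known. The unrestricted case with one entrant is
the theorem of \citet{Yang26}. With a single incumbent, the gross-substitutes
row follows from \citet{KC} and \citet{Yang15}. Also with a single incumbent,
sufficiency for one supermodular entrant is a standard consequence of the
sandwich theorem of \citet{Frank}. Most of our necessity proofs develop an idea
of \citet{Yang26}: choose the entrant so that many allocations are efficient,
and use the fact that one price vector must support all of them.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:prelim} treats
aggregation. Section~\ref{sec:tests} builds the test entrants, and
Section~\ref{sec:prices} constructs equilibria. The classification is proved in
Section~\ref{sec:main} and interpreted in Section~\ref{sec:welfare}.
Section~\ref{sec:existing} compares it with earlier work, and
Section~\ref{sec:conclusion} closes.

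\section{Model and entrant classes}
\label{sec:model}

There is a set $A$ of $m\geq3$ goods, each in unit supply. A \emph{valuation}
is a monotone function $f:2^A\to\R_+$ with $f(\nul)=0$. We abbreviate
$\{a,b\}$ to $ab$, $R\cup\{a,b\}$ to $R+ab$, and $R\setminus\{a\}$ to $R-a$. We
write $f(T\mid R)=f(R\cup T)-f(R)$ and $x^+=\max\{x,0\}$, and a maximum over no
goods is zero. A vector $p\in\R^A$ is identified with the set function
$p(B)=\sum_{a\in B}p_a$. Indirect utility and demand are
\[
U_f(p)=\max_{B\subseteq A}\{f(B)-p(B)\},
\qquad
D_f(p)=\operatorname*{arg\,max}_{B\subseteq A}\{f(B)-p(B)\}.
\]
A \emph{competitive equilibrium} consists of prices $p\in\R^A$ and a partition
of $A$ among the agents, with empty parts allowed, in which every agent
receives a demanded bundle.

The incumbent economy $\M$ has valuations $(v_i)_{i\in N}$, where $N$ is finite
and nonempty. Following \citet{Yang26}, its \emph{aggregate welfare valuation}
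and \emph{welfare-loss function} are
\[
v(B)=\max\Bigl\{\sum_{i\in N}v_i(B_i):(B_i)_{i\in N}\text{ partitions }B\Bigr\},
\qquad
h(B)=v(A)-v(A\setminus B).
\]
Both are valuations. At prices $p$, the bundles that the incumbents as a group
are willing to give up form the family
\[
\Sup(p)=\operatorname*{arg\,max}_{B\subseteq A}\{p(B)-h(B)\}
=\{A\setminus X:X\in D_v(p)\}.
\]
Adding entrants $\ww=(w_1,\dots,w_\ell)$ produces the economy $\M\oplus\ww$.
Their \emph{joint valuation} $W$ is defined from $\ww$ as $v$ is from $(v_i)$.
The \emph{representative economy} $(v,\ww)$ has one agent with valuation $v$ in
place of the incumbents.

\begin{definition}[Entry robustness]
Let $\C$ be a class of valuations and $k\geq1$. The economy $\M$ is
\emph{$k$-robust for $\C$} if $\M\oplus\ww$ has a competitive equilibrium for
every list $\ww$ of at most $k$ valuations in $\C$, the empty list included.
\end{definition}

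A valuation $w$ is \emph{additive} if $w(B)=\sum_{a\in B}w(a)$, and
\emph{unit-demand} if $w(B)=\max_{a\in B}w(a)$. It is \emph{XOS} if it is a
maximum of additive valuations, and \emph{single-minded} if
$w(B)=t\,\one[T\subseteq B]$ for some $T\neq\nul$ and $t\geq0$. It satisfies
\emph{gross substitutes} (GS) if, whenever $p\leq p'$ and $B\in D_w(p)$, some
member of $D_w(p')$ contains $\{a\in B:p_a=p'_a\}$. It is \emph{submodular} if
$w(B\cup C)+w(B\cap C)\leq w(B)+w(C)$ for all $B,C$, and \emph{subadditive} if
this holds for disjoint $B,C$. The reverse inequalities define
\emph{supermodular} and \emph{superadditive} valuations. The standard
inclusions are as follows \citep[see][for the first line]{LLN}:
\begin{gather*}
\text{additive, unit-demand}\subset\text{GS}\subset\text{submodular}
\subset\text{XOS}\subset\text{subadditive},\\
\text{additive, single-minded}\subset\text{supermodular}
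\subset\text{superadditive}.
\end{gather*}

\begin{example}[The class matters]
Let $m=3$, and let the only incumbent value every nonempty bundle at $1$.
Consider the XOS entrant who values $A$ at $4$ and every other nonempty bundle
at $3$. Giving her any nonempty bundle is efficient, so equilibrium prices
would have to make her indifferent among all of them. Comparing singletons with
pairs gives $p=0$, at which she demands only $A$. Hence there is no
equilibrium. By Theorem~\ref{thm:main}, no submodular entrant has this effect.
\end{example}

The following shapes of $v$ appear in the classification.

\begin{definition}[Discounts and premiums]
Suppose $v(B)=q(B)$ for all $B\neq A$, where $q\in\R_+^A$. Then $v$ is a
\emph{discount valuation} if $v(A)\leq q(A)$, and a \emph{premium valuation} if
$v(A)\geq q(A)$.
\end{definition}

\begin{definition}[Threshold valuations]
\label{def:threshold}
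Let $r\in\R_+^A$ and $\alpha\geq0$, with $r_a\geq\alpha$ for at least two
goods. Put $q_a=(r_a-\alpha)^+$ and $E=\{a:q_a>0\}$. Let $\delta=0$ if
$|E|\leq2$, and $0\leq\delta\leq\min_{a\in E}q_a$ otherwise. The
\emph{threshold valuation} with these parameters is
\begin{equation}
\label{eq:threshold}
v(B)=\min\Bigl\{\alpha,\max_{a\in B}r_a\Bigr\}+q(B)-\delta\,\one[E\subseteq B].
\end{equation}
Its \emph{price path} is $p^\lambda_a=(r_a-\lambda)^+$, for
$0\leq\lambda\leq\alpha+\delta$.
\end{definition}

Here $r_a=v(a)$. Discount valuations are threshold valuations with $\alpha=0$.
Unit-demand valuations are obtained by letting $\alpha$ be the second-highest
coordinate of $r$.

\begin{definition}[Depth of substitutability]
The valuation $v$ is \emph{substitutable to depth $k$} if
\begin{equation}
\label{eq:H1}
h(T\mid R)\geq\sum_{a\in T}h(a\mid R)
\end{equation}
whenever $|R|\leq k-1$ and $T\subseteq A\setminus R$, and
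\begin{equation}
\label{eq:H2}
h(R+ab)+h(R+c)\geq\min\{h(R+ac)+h(R+b),\ h(R+bc)+h(R+a)\}
\end{equation}
whenever $|R|\leq k-2$ and $a,b,c\notin R$ are distinct.
\end{definition}

\section{Preliminary observations}
\label{sec:prelim}

\subsection{Aggregation}

Call $p$ \emph{conflict-free} if $\sum_{i\in N}U_{v_i}(p)=U_v(p)$. This says
that the incumbents can select pairwise disjoint demanded bundles. The first
lemma collects standard facts; compare Lemmas~3.1 and~3.2 of \citet{Yang26}.

\begin{lemma}[Support]
\label{lem:support}
\leavevmode
\begin{enumerate}
\item[(a)] If bundles $X_i\in D_{v_i}(p)$, $i\in N$, are pairwise disjoint, then
$p$ is conflict-free and $\bigcup_iX_i\in D_v(p)$. Conversely, if $p$ is
conflict-free and $X\in D_v(p)$, then every partition attaining $v(X)$ gives
each incumbent a demanded bundle.
\item[(b)] If $\nul\in D_v(p)$, then $p$ is conflict-free.
\item[(c)] Equilibrium prices support every efficient allocation. In
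particular, an equilibrium price vector $p$ of $\M\oplus\ww$ is conflict-free,
and every maximizer of $W-h$ lies in $\Sup(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $U_v(p)$ is the maximum of $\sum_i[v_i(X_i)-p(X_i)]$ over disjoint
bundles, and $\sum_iU_{v_i}(p)$ is the maximum over arbitrary bundles. This
gives (a). For (b), $v_i\leq v$ implies $0\leq U_{v_i}(p)\leq U_v(p)=0$.

For (c), the welfare of an allocation is at most $p(A)$ plus the sum of all
indirect utilities, with equality exactly when $p$ supports it. If one
allocation attains this bound, every efficient allocation does. Finally, each
maximizer of $W-h$ is the entrants' share in some efficient allocation, so (a)
applies.
\end{proof}

Each of our classes contains the zero valuation. By (c), an entrant with that
valuation can be given nothing and removed from an equilibrium. It is therefore
enough to check lists of exactly $k$ entrants.

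By (a), an equilibrium of $\M\oplus\ww$ yields one of $(v,\ww)$. The converse
can fail, and we now determine when it holds.

\begin{definition}[Coherence]
A price vector $p$ is \emph{$k$-critical} if the indicator vectors of the
bundles $B\in\Sup(p)$ with $|B|\leq k$ affinely span $\R^A$. The economy $\M$ is
\emph{$k$-coherent} if every $k$-critical price vector is conflict-free. For
$k=m$ we say \emph{critical} and \emph{coherent}.
\end{definition}

A spanning subfamily of $\Sup(p)$ determines $p$, so there are finitely many
critical vectors. They are nonnegative, because each good $a$ lies in some
$B\in\Sup(p)$, and then $p_a\geq h(B)-h(B-a)\geq0$. An economy with one
incumbent is always coherent.

\begin{lemma}[Critical prices]
\label{lem:critical}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p$ be $k$-critical, and let $W(B)\leq p(B)$ for all $B$, with
equality when $|B|\leq k$. If $\M\oplus\ww$ has an equilibrium, then $p$ is
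conflict-free.
\item[(b)] Let $p'$ be a convex combination of conflict-free vectors $\pi$ with
$Y\in\Sup(\pi)$. Let $p''=p'$ outside $Y$ and $p''\geq p'$ on $Y$. Then
$A\setminus Y$ can be partitioned into bundles $X_i\in D_{v_i}(p'')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\tilde p$ be an equilibrium price vector. Every $B\in\Sup(p)$ with
$|B|\leq k$ maximizes $W-h$, and hence lies in $\Sup(\tilde p)$. Thus
$(p-\tilde p)(B)$ is constant on an affinely spanning family. So $p=\tilde p$,
which is conflict-free.

(b) Fix a partition $(X_i)$ attaining $v(A\setminus Y)$. By
Lemma~\ref{lem:support}(a), incumbent $i$ demands $X_i$ at each $\pi$. The
prices at which a given bundle is demanded form a convex set, so she demands
$X_i$ at $p'$. Passing to $p''$ only raises prices of goods outside $X_i$.
\end{proof}

\begin{proposition}[Exact aggregation]
\label{prop:agg}
The following are equivalent.
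\begin{enumerate}
\item[(i)] $\M$ is $1$-robust for additive valuations.
\item[(ii)] $\M$ is coherent.
\item[(iii)] For every finite list $\ww$ of valuations, $\M\oplus\ww$ has an
equilibrium if and only if $(v,\ww)$ has one.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i)$\Rightarrow$(ii), apply Lemma~\ref{lem:critical}(a) to an additive
entrant whose values are a critical price vector. For (iii)$\Rightarrow$(i),
note that if $w$ is additive then $(v,w)$ has an equilibrium at prices $w$.

Assume (ii), and take an equilibrium of $(v,\ww)$ with prices $p$ in which the
entrants together receive $Y$. The polyhedron $P=\{\pi:Y\in\Sup(\pi)\}$ contains
$p$. Its recession cone is
\[
\{d:d(Y)\geq d(B)\text{ for all }B\}
=\{d:d\geq0\text{ on }Y,\ d\leq0\text{ outside }Y\},
\]
which contains no line. Hence $p=p'+d$, where $p'$ is a convex combination of
vertices of $P$ and $d$ lies in this cone. At a vertex $\pi$ the tight
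constraints have rank $m$. That is, the vectors $\one_Y-\one_B$ with
$B\in\Sup(\pi)$ span $\R^A$. Every vertex is therefore critical, and so
conflict-free.

Let $p''$ equal $p$ on $Y$ and $p'$ outside $Y$. By
Lemma~\ref{lem:critical}(b), the incumbents demand a partition of $A\setminus Y$
at $p''$. The entrants still demand their bundles, since $p''$ arises from $p$
by raising prices outside $Y$. This proves (iii).
\end{proof}

\subsection{Results from discrete convex analysis}

A function $g:2^A\to\R\cup\{-\infty\}$, not identically $-\infty$, is
\emph{$M^\natural$-concave} if for all $X,Y$ and $a\in X\setminus Y$, the sum
$g(X)+g(Y)$ is at most $g(X-a)+g(Y+a)$, or is at most $g(X-a+b)+g(Y+a-b)$ for
some $b\in Y\setminus X$. The property is preserved when every bundle is
replaced by its complement. We use the following published results.

\begin{enumerate}
\item[(F1)] A valuation is GS if and only if it is $M^\natural$-concave
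\citep{FY}.

\item[(F2)] Let $g$ be finite exactly on the bundles of size at most $k$. Then
$g$ is $M^\natural$-concave if and only if, for all $S$ and distinct goods
outside $S$,
\begin{align*}
g(S+ab)+g(S)&\leq g(S+a)+g(S+b),\\
g(S+ab)+g(S+c)&\leq\max\{g(S+ac)+g(S+b),\ g(S+bc)+g(S+a)\}
\end{align*}
(\citealp{RGP}; \citealp[Theorem~3.3]{Murota16}).

\item[(F3)] If $g$ is $M^\natural$-concave and $|X|<|Y|$, then
$g(X)+g(Y)\leq g(X+a)+g(Y-a)$ for some $a\in Y\setminus X$
\citep[Remark~3.3]{Murota16}.

\item[(F4)] If all agents have $M^\natural$-concave value functions and some
partition of $A$ has finite total value, then a competitive equilibrium exists
\citep{KC,DKM,Murota03}.

\item[(F5)] If $f,g:2^A\to\R$, where $f$ is submodular, $g$ is supermodular and
$g\leq f$, then $g(B)\leq p(B)+\beta\leq f(B)$ for some $p\in\R^A$,
$\beta\in\R$ and all $B$ \citep{Frank,Lovasz}.
\end{enumerate}

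By (F1) and (F2) applied to $-h$, for $k\geq m-1$ the valuation $v$ is
substitutable to depth $k$ if and only if it is GS. Indeed, the inequalities
\eqref{eq:H1} with $|T|=2$ then say that $h$ is supermodular, and this implies
\eqref{eq:H1} for every $T$.

\section{Test entrants}
\label{sec:tests}

This section derives the necessary conditions on $v$. Throughout, $K$ is a
constant larger than $m\,v(A)$.

\subsection{Entrants with complementary goods}

For a family $\F$ of bundles, let $w_\F(B)$ be the largest value of $h(T)$ over
$T\in\F\cup\{\nul\}$ with $T\subseteq B$. Then $w_\F\leq h$, with equality at
$\nul$ and on $\F$. Suppose that entrants with joint valuation $w_\F$ can be
accommodated at prices $p$. Lemma~\ref{lem:support}(c) gives
\begin{equation}
\label{eq:tight}
p(B)\leq h(B)\quad\text{for all }B,
\qquad
p(T)=h(T)\quad\text{for all }T\in\F.
\end{equation}

\begin{proposition}[Complements tests]
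\label{prop:complements}
\leavevmode
\begin{enumerate}
\item[(a)] If $\M$ is $1$-robust for supermodular valuations, then $v$ is
supermodular.
\item[(b)] If $\M$ is $2$-robust for single-minded valuations, then $v$ is a
premium valuation.
\item[(c)] If $\M$ is $1$-robust for superadditive valuations, then $v$ is
additive.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\F=\{R,R+a,R+ab\}$, with distinct $a,b\notin R$. Since $\F$ is a chain,
$w_\F$ is a sum of single-minded valuations and is supermodular. By
\eqref{eq:tight}, $h(b\mid R+a)=p_b\leq h(b\mid R)$. So $h$ is submodular and
$v$ is supermodular.

(b) If $T_1\cap T_2\neq\nul$, then $w_{\{T_1,T_2\}}$ is the joint valuation of
two single-minded entrants. Let $R\neq\nul$, and let $a,b\notin R$ be distinct.
Applying \eqref{eq:tight} to $\F=\{R+a,R+b\}$ gives
\[
h(R+a)+h(R+b)=p(R)+p(R+ab)\leq h(R)+h(R+ab),
\]
and $\F=\{R,R+ab\}$ gives the reverse inequality. Thus
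$v(S+a)+v(S+b)=v(S)+v(S+ab)$ whenever $a,b\notin S$ and $S+ab\neq A$. By
induction on $|B|$, we get $v(B)=q(B)$ for $B\neq A$, where $q_a=v(a)$. Put
$\gamma=v(A)-q(A)$, so that $h(T)=q(T)+\gamma$ for $T\neq\nul$. The family
$\F=\{ab\}$ gives $h(ab)\leq h(a)+h(b)$, that is, $\gamma\geq0$.

(c) Suppose any two members of $\F$ intersect. Of two disjoint bundles, at most
one then has positive value under $w_\F$, so $w_\F$ is superadditive. The proof
of (b) therefore applies, and $h(T)=q(T)+\gamma$ for $T\neq\nul$. Now take
$\F=\{ab,ac,bc,abc\}$. The identity $p(ab)+p(ac)+p(bc)=2p(abc)$ and
\eqref{eq:tight} give $3\gamma=2\gamma$.
\end{proof}

\subsection{An XOS entrant}

\begin{proposition}[XOS test]
\label{prop:xos}
If $\M$ is $1$-robust for XOS valuations, then $v$ is a discount valuation.
\end{proposition}

\begin{proof}
Let $w(B)=K+h(B)$ for $B\neq\nul$. For each $T\neq\nul$, consider the additive
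valuation that spreads $w(T)$ equally over $T$. It equals $w(T)\leq w(B)$ on
each $B\supseteq T$. On every other bundle it is at most
$(1-1/m)(K+v(A))\leq K$. So it is bounded by $w$ and agrees with $w$ at $T$,
which shows that $w$ is XOS.

Every nonempty bundle maximizes $w-h$. At equilibrium prices $p$, therefore,
$p(B)-h(B)$ has the same value $\delta\geq0$ for all $B\neq\nul$. Hence
$v(A)=p(A)-\delta$, and $v(X)=h(A)-h(A\setminus X)=p(X)$ for $X\neq A$.
\end{proof}

\subsection{Unit-demand entrants}

\begin{proposition}[Unit-demand tests]
\label{prop:ud}
If $\M$ is $k$-robust for unit-demand valuations, then $v$ is substitutable to
depth $k$ and $\M$ is $k$-coherent. If $\M$ is $1$-robust for GS valuations,
then $v$ is GS.
\end{proposition}

\begin{proof}
Fix $R$. For each good in $R$, introduce an entrant who values only that good,
at $K$. In the two tests below, every maximizer of $W-h$ then contains $R$.

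For \eqref{eq:H1}, add one unit-demand entrant with value $h(a\mid R)$ for each
$a\notin R$ and zero on $R$. By monotonicity of $h$, the bundles $R$ and $R+a$,
$a\notin R$, all maximize $W-h$. They lie in $\Sup(p)$ at equilibrium prices
$p$. So $p_a=h(a\mid R)$ and $p(T)\leq h(T\mid R)$. This test uses $|R|+1$
entrants.

For \eqref{eq:H2}, assume by symmetry that $h(c\mid R+b)\leq h(c\mid R+a)$. Add
instead two unit-demand entrants. The first values $a$ at $K+h(a\mid R)$ and $b$
at $K+h(b\mid R)$. The second values $c$ at $h(c\mid R+b)$. Their other values
are zero. Every maximizer of $W-h$ meets $\{a,b\}$, and discarding a good that
adds nothing to $W$ does not lower $W-h$. So the maximum is attained among
$R+a$, $R+b$, $R+bc$ and $R+ac$. The first three tie, and the fourth is no
better. Hence $R+a$ and $R+bc$ lie in $\Sup(p)$. Their total price equals that
of $R+ab$ and $R+c$, so
\[
h(R+a)+h(R+bc)\leq h(R+ab)+h(R+c).
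\]
This test uses $|R|+2$ entrants.

For $k$-coherence, let $p$ be $k$-critical. Apply Lemma~\ref{lem:critical}(a) to
$k$ entrants, each with valuation $B\mapsto\max_{a\in B}p_a$.

In the first two tests, $W$ is a sum of unit-demand valuations on disjoint sets
of goods. It is therefore GS, and can be the valuation of a single entrant
whatever the size of $R$. This proves the last assertion.
\end{proof}

\subsection{Submodular entrants}

For submodular valuations we use an entrant who prefers either of two opposite
packages to any mixture of them.

\begin{lemma}[Cut test]
\label{lem:cut}
Let $\M$ be $1$-robust for submodular valuations. Let $S$ and $T$ be disjoint
bundles, let $p\in\R^T$ be strictly positive, and let $\mathcal D$ be the set of
maximizers of $v(S\cup B)-p(B)$ over $B\subseteq T$. Suppose $\mathcal D$
contains some $C$ together with $T\setminus C$. Then for every partition of $T$
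into nonempty sets $P$ and $Q$, the family $\mathcal D$ contains $P$ or $Q$.
\end{lemma}

\begin{proof}
For $B\subseteq T$ let
$\kappa(B)=|B\cap P|\,|Q\setminus B|+|B\cap Q|\,|P\setminus B|$. This is the cut
function of the complete bipartite graph with sides $P$ and $Q$. It is
submodular, and its only maximizers are $P$ and $Q$. Choose $\varepsilon>0$ so
small that $g=p+\varepsilon\kappa$ is monotone. With $R=A\setminus(S\cup T)$,
the function
\[
w(B)=g(B\cap T)+K|B\cap R|
\]
is a submodular valuation. So $(v,w)$ has equilibrium prices $\tilde p$.

Some efficient allocation of $(v,w)$ gives $S\cup X$ to the first agent and
$R\cup(T\setminus X)$ to the entrant, where $X\subseteq T$. The prices
$\tilde p$ support it. Writing $f(B)=v(S\cup B)$, we obtain
\begin{align*}
2\bigl[f(X)-\tilde p(X)\bigr]&\geq f(C)+f(T\setminus C)-\tilde p(T),\\
2\bigl[g(T\setminus X)-\tilde p(T\setminus X)\bigr]&\geq g(P)+g(Q)-\tilde p(T).
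\end{align*}
Add these inequalities, cancel $\tilde p$, and subtract $2p(T)$ from both sides.
The result is
\[
(f-p)(X)+\varepsilon\kappa(T\setminus X)\geq\max(f-p)+\varepsilon\max\kappa .
\]
Hence $X\in\mathcal D$ and $X\in\{P,Q\}$.
\end{proof}

\begin{proposition}[Submodular test]
\label{prop:submodular}
If $\M$ is $1$-robust for submodular valuations, then $v$ is a threshold
valuation.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:ud}, $v$ is GS. For distinct $a,b\notin S$ put
\[
\sigma_S(a,b)=v(S+a)+v(S+b)-v(S)-v(S+ab).
\]
Monotonicity and (F2) give
\begin{gather}
0\leq\sigma_S(a,b)\leq\min\{v(a\mid S),v(b\mid S)\},\label{eq:bounds}\\
\sigma_S(a,b)\geq\min\{\sigma_S(a,c),\sigma_S(b,c)\}.\label{eq:ultra}
\end{gather}
For $|S|\leq m-2$, let $\theta_S$ be the largest value of $\sigma_S$.

\medskip\noindent
\emph{Step 1: pairwise interactions.} We show that
\begin{equation}
\label{eq:sigma}
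\sigma_S(a,b)=\min\{\theta_S,\ v(a\mid S),\ v(b\mid S)\}.
\end{equation}
Fix $S$, drop it from the notation, and write $\mu_a=v(a\mid S)$. We first claim
that
\begin{equation}
\label{eq:drop}
\sigma(a,b)>\sigma(a,c)\quad\Longrightarrow\quad\sigma(a,c)=\mu_c .
\end{equation}
Let $s=\sigma(a,c)<\sigma(a,b)$. By \eqref{eq:ultra}, also $\sigma(b,c)=s$.
Suppose $s<\mu_c$. Choose $u$ with $s<u<\sigma(a,b)$, and set
\[
p_a=\mu_a-u,\qquad p_b=\mu_b-u,\qquad p_c=\mu_c-s.
\]
These prices are positive, by \eqref{eq:bounds}. The values of
$v(B\mid S)-p(B)$ are
\[
\begin{array}{ccccccc}
\nul&a&b&c&ac&bc&ab\\
\hline
0&u&u&s&u&u&2u-\sigma(a,b)
\end{array}
\]
and $abc$ is no better than $ab$, because
$v(c\mid S+ab)\leq v(c\mid S+a)=p_c$. The maximizers are therefore $a$, $b$,
$ac$ and $bc$. They include the complementary pair $a$, $bc$, but neither $c$
nor $ab$. This contradicts Lemma~\ref{lem:cut} and proves \eqref{eq:drop}.

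Now choose $a,b$ with $\sigma(a,b)=\theta$, so that $\mu_a\geq\theta$. By
\eqref{eq:bounds} and \eqref{eq:drop}, $\sigma(a,c)=\min\{\theta,\mu_c\}$ for
every $c\neq a$. This is \eqref{eq:sigma} for pairs containing $a$. For
$c,d\neq a$, inequality \eqref{eq:ultra} gives
$\sigma(c,d)\geq\min\{\theta,\mu_c,\mu_d\}$. The reverse inequality follows from
\eqref{eq:bounds} and the definition of $\theta$.

\medskip\noindent
\emph{Step 2: goods below the threshold.} Put $r_a=v(a)$ and
$\alpha=\theta_\nul$, and define $q$ and $E$ as in
Definition~\ref{def:threshold}. By \eqref{eq:bounds}, at least two goods have
$r_a\geq\alpha$. Let $z\notin E$, $b\neq z$ and $r_z\leq r_b$. Then
\eqref{eq:sigma} gives $\sigma_\nul(z,b)=r_z$, so $v(z\mid b)=0$. By
submodularity, $z$ adds nothing to any bundle containing $b$. Taking for $b$ a
most valuable good in $B$, we find
\begin{equation}
\label{eq:low}
v(B)=
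\begin{cases}
v(B\cap E)&\text{if }B\cap E\neq\nul,\\
\max_{a\in B}r_a&\text{otherwise.}
\end{cases}
\end{equation}

\medskip\noindent
\emph{Step 3: goods above the threshold.} For $B\subseteq E$ let
$\Delta(B)=\alpha+q(B)-v(B)$. Then $\Delta(\nul)=\alpha\geq0$, and $\Delta$
vanishes on singletons and, by \eqref{eq:sigma}, on pairs. Suppose that it
vanishes on all nonempty subsets of $E$ of size at most $t$, where
$2\leq t<|E|$. For $S\subseteq E$ with $|S|=t-1$ and distinct
$a,b\in E\setminus S$, we have $v(a\mid S)=q_a>0$ and
\begin{equation}
\label{eq:Delta}
\Delta(S+ab)=\sigma_S(a,b)=\min\{\theta_S,q_a,q_b\}\geq0 .
\end{equation}
Whether this number is positive depends only on $S$. Any two $(t+1)$-subsets of
$E$ are linked by a sequence of single exchanges. So $\Delta$ is either zero on
all of them or positive on all of them.

Suppose it is positive on all of them and $|E|\geq t+2$. Choose disjoint
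$S,T\subseteq E$ with $|S|=t-2$ and $|T|=4$. Let $\eta>0$ be smaller than all
these positive values and than $q_a$ for all $a\in T$. Put $p_a=q_a-\eta$ on
$T$. Up to a constant, $v(S\cup B)-p(B)$ equals
\[
\phi(B)=\eta|B|-\Delta(S\cup B),\qquad B\subseteq T.
\]
This is at most $\eta$ if $|B|\leq1$, equal to $2\eta$ if $|B|=2$, and less than
$2\eta$ if $|B|=3$. Submodularity gives
$\phi(T)\leq\phi(T-a)+\phi(T-b)-\phi(T-a-b)<2\eta$. The maximizers are thus the
six pairs. Lemma~\ref{lem:cut}, with $|P|=1$ and $|Q|=3$, yields a
contradiction.

By induction, $\Delta$ vanishes on every nonempty proper subset of $E$. Put
$\delta=0$ if $|E|\leq2$, and $\delta=\Delta(E)$ otherwise. In the second case,
\eqref{eq:Delta} with $t=|E|-1$ gives $0\leq\delta\leq\min_{a\in E}q_a$.
Together with \eqref{eq:low}, this proves \eqref{eq:threshold}.
\end{proof}

\section{Accommodating the entrants}
\label{sec:prices}

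We now construct the equilibria needed for sufficiency.

\begin{lemma}[Prices on a path]
\label{lem:path}
Suppose that $v$ is a threshold valuation and $w$ is submodular, or that $v$ is
a discount valuation and $w$ is subadditive. Then $(v,w)$ has an equilibrium at
$p^\lambda$ for some $\lambda\in[0,\alpha+\delta]$.
\end{lemma}

\begin{proof}
We first describe the demand of $v$ along the path. Let $0\leq\lambda\leq\alpha$,
so that $p^\lambda\geq q$. If $b$ is a most valuable good in $B$, then
$v(B)\leq r_b+q(B-b)$. Hence $v(B)-p^\lambda(B)\leq r_b-p^\lambda_b\leq\lambda$,
and
\begin{equation}
\label{eq:first}
U_v(p^\lambda)=\lambda,
\qquad
\{a\}\in D_v(p^\lambda)\quad\text{whenever }r_a\geq\lambda .
\end{equation}
Next let $\lambda=\alpha+t$ with $0\leq t\leq\delta$, so that
$p^\lambda=q-t\one_E$. A bundle disjoint from $E$ yields utility at most
$\alpha$, and a bundle $B$ meeting $E$ yields
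\begin{equation}
\label{eq:second}
\alpha+t|B\cap E|-\delta\,\one[E\subseteq B].
\end{equation}
Thus every nonempty proper subset of $E$ is demanded at $t=0$. If $|E|\geq2$,
each $E-a$ with $a\in E$ is demanded for all $t\in[0,\delta]$. If $E\neq\nul$,
then $E$ is demanded at $t=\delta$.

Let $w$ be submodular, and put $Z=A\setminus E$. The goods in $Z$ are free at
$p^\alpha=q$, so we can choose $Y\in D_w(q)$ with $Z\subseteq Y$. There are
three cases.

\emph{Case 1: $Y=A$.} Then $y_a:=w(a\mid A-a)\geq q_a$ for all $a$. Let
$\lambda=\max_a(r_a-y_a)^+$. We have $\lambda\leq\alpha$ and $p^\lambda\leq y$,
so by submodularity the entrant demands $A$ at $p^\lambda$. If $\lambda=0$, the
first agent demands $\nul$ by \eqref{eq:first}. Otherwise $r_a-\lambda=y_a\geq0$
for some $a$. The entrant then also demands $A-a$, and the first agent demands
$\{a\}$.

\emph{Case 2: $Y=Z\neq A$.} Then $y_a:=w(a\mid Z)\leq q_a$ for all $a\in E$. Let
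$t=\min\{\delta,\min_{a\in E}(q_a-y_a)\}$. Since
$w(B)\leq w(Z)+\sum_{a\in B\cap E}y_a$, the entrant demands $Z$ at
$p^{\alpha+t}$. If $t=\delta$, the first agent demands $E$. Otherwise
$\delta>0$, so $|E|\geq3$, and $q_a-t=y_a$ for some $a\in E$. The entrant then
demands $Z+a$, and the first agent demands $E-a$.

\emph{Case 3: $Z\subsetneq Y\subsetneq A$.} Then $A\setminus Y$ is a nonempty
proper subset of $E$, which the first agent demands at $q$.

Finally, let $v(B)=q(B)-\delta\,\one[B=A]$ and let $w$ be subadditive. The path
is $q-t\one_A$ for $0\leq t\leq\delta$. At $q$ the first agent demands every
proper subset of $A$, so we are done if the entrant demands a nonempty bundle.
Otherwise $w(a)<q_a$ for all $a$. Let $t=\min\{\delta,\min_a(q_a-w(a))\}$. By
subadditivity, the entrant demands $\nul$ at $q-t\one_A$. If $t=\delta$, the
first agent demands $A$. If $t<\delta$, the entrant also demands some $\{a\}$,
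and the first agent demands $A-a$.
\end{proof}

\begin{lemma}[Unit-demand entrants]
\label{lem:ud}
If $v$ is substitutable to depth $k$ and $\M$ is $k$-coherent, then $\M$ is
$k$-robust for unit-demand valuations.
\end{lemma}

\begin{proof}
Call a bundle \emph{small} if it has at most $k$ goods. By (F2), the restriction
of $-h$ to small bundles is $M^\natural$-concave.

\medskip\noindent
\emph{Claim.} If $R$ maximizes $g=\pi-h$ among small bundles and $|R|<k$, then
$R\in\Sup(\pi)$.

\medskip\noindent
Let $B$ be any bundle. Among the small subsets of $B$, choose a maximizer $C$ of
$g$ with the fewest goods. If $|C|>|R|$, then (F3) gives $a\in C\setminus R$ with
$g(R)+g(C)\leq g(R+a)+g(C-a)$. Since $g(R+a)\leq g(R)$, we get
$g(C-a)\geq g(C)$, contrary to the choice of $C$. So $|C|\leq k-1$. It follows
that $\pi_a\leq h(a\mid C)$ for all $a\in B\setminus C$. By \eqref{eq:H1},
$g(B)\leq g(C)\leq g(R)$, which proves the claim.

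\medskip
Take $k$ unit-demand entrants. Form an auxiliary version of $(v,\ww)$ in which
each entrant may hold at most one good and the first agent may give up at most
$k$ goods. All other bundles have value $-\infty$. By (F2) and (F4), this economy
has an equilibrium. Let $p$ be its prices and $Y$ the set of goods held by the
entrants. Then $p$ lies in
\[
P=\{\pi:\pi(Y)-h(Y)\geq\pi(B)-h(B)\text{ for all small }B\}.
\]
The recession cone of $P$ is $\{d:d(Y)\geq d(B)\text{ for all small }B\}$. It
contains no line, because $\nul$ and all singletons are small. Write $p=p'+d$,
with $p'$ a convex combination of vertices of $P$ and $d$ in this cone.

At a vertex $\pi$, the maximizers of $\pi-h$ among small bundles affinely span
$\R^A$, so one of them has fewer than $k$ goods. By the claim they all lie in
$\Sup(\pi)$. Thus $Y\in\Sup(\pi)$, and $\pi$ is $k$-critical, hence nonnegative
and conflict-free.

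Comparing $Y$ with $Y-a$ shows that $d\geq0$ on $Y$. If $|Y|<k$, comparing $Y$
with $Y+b$ shows that $d\leq0$ outside $Y$, and we put $t=0$. If $|Y|=k$,
comparing $Y$ with $Y-a+b$ shows that $d_b\leq d_a$ for $a\in Y$ and $b\notin Y$,
and we put $t=\min_{a\in Y}d_a$. In both cases $\bar p=p-t\one_A$ satisfies
$\bar p\geq p'$ on $Y$ and $\bar p\leq p'$ outside $Y$. If $t>0$, every entrant
holds exactly one good. So each entrant's assignment remains optimal at $\bar p$
among bundles of at most one good.

Let $p''$ equal $\bar p$ on $Y$ and $p'$ outside $Y$. This only raises prices of
goods that no entrant holds, so the same optimality holds at $p''$. Since
$p''\geq p'\geq0$, a unit-demand entrant gains nothing from larger bundles. By
Lemma~\ref{lem:critical}(b), the incumbents demand a partition of $A\setminus Y$
at $p''$. We have an equilibrium of $\M\oplus\ww$.
\end{proof}

\begin{lemma}[Supermodular entrants]
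\label{lem:super}
If $v$ is supermodular, then $\M$ is coherent and $1$-robust for supermodular
valuations. If $v$ is a premium valuation, then $\M$ is $2$-robust for
supermodular valuations.
\end{lemma}

\begin{proof}
The demand sets of a supermodular valuation are closed under intersection. At a
critical $p$, no good lies in every member of $D_v(p)$. Hence $\nul\in D_v(p)$,
and $\M$ is coherent by Lemma~\ref{lem:support}(b). By
Proposition~\ref{prop:agg}, it suffices to treat representative economies.

Let $w$ be supermodular, let $Y$ maximize $w-h$, and put $c=w(Y)-h(Y)$. Since
$h$ is submodular, (F5) gives $w-c\leq p+\beta\leq h$, with equality throughout
at $Y$. So $Y\in D_w(p)\cap\Sup(p)$, which is an equilibrium of $(v,w)$.

Now let $v$ be a premium valuation with additive part $q$. It is supermodular.
Let $w_1$ and $w_2$ be supermodular. The aggregate valuation of the two agents
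$q$ and $w_2$ is
\[
B\longmapsto q(B)+\max_{C\subseteq B}\{w_2(C)-q(C)\}.
\]
It is supermodular, as one sees by taking the union and intersection of
maximizers for two bundles. By the first part, the economy $(q,w_1,w_2)$ has an
equilibrium allocation $(X,Y_1,Y_2)$.

Among the prices supporting this allocation, choose $p$ with $p(A)$ maximal.
This is possible because these prices form a polyhedron on which $p(A)$ is at
most total welfare. Suppose some agent does not demand $\nul$ at $p$. Then some
good lies in all her demanded bundles, and its price can be raised slightly
without upsetting the equilibrium, a contradiction. So all three agents demand
$\nul$. In particular, $p\geq q$ and $p(X)=q(X)$.

If $p(A)\geq v(A)$, then $U_v(p)=0$ and $X\in D_v(p)$, so $p$ supports
$(X,Y_1,Y_2)$ in $(v,w_1,w_2)$. If $p(A)<v(A)$, then $p$ supports
$(A,\nul,\nul)$.
\end{proof}

\section{The classification}
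\label{sec:main}

\begin{theorem}[Entry robustness by class and number of entrants]
\label{thm:main}
Let $\M$ be a finite economy with $m\geq3$ goods in unit supply and normalized
monotone valuations. Let $v$ be its aggregate welfare valuation, and let
$k\geq1$.
\begin{enumerate}
\item[(i)] $\M$ is $k$-robust for additive valuations if and only if it is
coherent.
\item[(ii)] $\M$ is $k$-robust for unit-demand valuations if and only if it is
$k$-coherent and $v$ is substitutable to depth $k$.
\item[(iii)] $\M$ is $k$-robust for GS valuations if and only if it is coherent
and $v$ is GS.
\item[(iv)] $\M$ is $1$-robust for submodular valuations if and only if it is
coherent and $v$ is a threshold valuation.
\item[(v)] $\M$ is $1$-robust for XOS valuations if and only if it is coherent
and $v$ is a discount valuation. The same holds for subadditive valuations.
\item[(vi)] $\M$ is $1$-robust for single-minded valuations if and only if, for
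every $T\neq\nul$, it has an equilibrium price vector $p\geq0$ with
$p(T)=h(T)$.
\item[(vii)] $\M$ is $1$-robust for supermodular valuations if and only if $v$
is supermodular.
\item[(viii)] $\M$ is $2$-robust for single-minded valuations if and only if $v$
is a premium valuation. The same holds for supermodular valuations.
\item[(ix)] $\M$ is $1$-robust for superadditive valuations if and only if $v$
is additive. The same holds for unrestricted valuations.
\item[(x)] $\M$ is not $2$-robust for submodular, XOS, subadditive,
superadditive or unrestricted valuations. It is not $3$-robust for single-minded
or supermodular valuations.
\end{enumerate}
\end{theorem}

\begin{proof}
The classes in (i), (iii), (iv) and (v) contain the additive valuations. By
Proposition~\ref{prop:agg}, coherence is necessary in these parts, and under
coherence it suffices to find equilibria of representative economies.

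For (i), price each good at the highest value that an entrant places on it. Give
the first agent a demanded bundle, and give each remaining good to an entrant
who values it most. Part (ii) is Proposition~\ref{prop:ud} and
Lemma~\ref{lem:ud}. Part (iii) follows from Proposition~\ref{prop:ud}, (F1) and
(F4). Parts (iv) and (v) follow from Propositions~\ref{prop:submodular}
and~\ref{prop:xos} and Lemma~\ref{lem:path}.

For necessity in (vi), use the single-minded entrant $w_{\{T\}}$. Her entry
leads to equilibrium prices $p$ with $p(T)=h(T)$, by \eqref{eq:tight}. It is
efficient to give her nothing. So $p$ is an equilibrium price vector of $\M$, and
$p\geq0$ because she demands $\nul$. Conversely, such a vector $p$ is
conflict-free, and both $\nul$ and $T$ lie in $\Sup(p)$. A single-minded entrant
with target $T$ demands one of these two bundles at $p$. By
Lemma~\ref{lem:support}(a), the incumbents demand a partition of the rest.

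Parts (vii) and (viii) follow from Proposition~\ref{prop:complements}(a),(b) and
Lemma~\ref{lem:super}. Necessity in (ix) is
Proposition~\ref{prop:complements}(c). Sufficiency is as in \citet{Yang26}: if
$v=q$ is additive, then $q$ is conflict-free and $\Sup(q)$ contains every bundle.

For (x), suppose $\M$ is $(j+1)$-robust for one of our classes $\C$, and let
$w\in\C$. For each $L>0$, the economy $\M\oplus Lw$ is then $j$-robust for $\C$.
Its aggregate valuation $v^L$ satisfies $Lw\leq v^L\leq Lw+v(A)$, so
$v^L/L\to w$ as $L\to\infty$. The GS valuations form a closed cone by (F2), and
so do the additive valuations and the premium valuations. We reach a
contradiction in three cases.
\begin{itemize}
\item If $\C$ is the submodular class and $j=1$, then by (iii) every submodular
valuation would be GS. But $w(B)=\min\{2,\ 2\cdot\one[a\in B]+|B\cap\{b,c\}|\}$
is submodular, and $w(bc)+w(a)=4$ exceeds $w(ab)+w(c)=w(ac)+w(b)=3$.
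\item If $\C$ is the superadditive class and $j=1$, then by (ix) the valuation
$\one[\{a,b\}\subseteq B]$ would be additive.
\item If $\C$ is the single-minded class and $j=2$, then by (viii) the same
valuation would be a premium valuation. It is not, because $m\geq3$.
\end{itemize}
The other statements in (x) follow from the inclusions between the classes.
\end{proof}

In parts (iv) and (v), coherence reduces to at most two equalities, and the
prices needed after entry can be named in advance.

\begin{corollary}[Explicit test and uniform price path]
\label{cor:path}
Let $v$ be a threshold valuation. Then $\M$ is coherent if and only if
\begin{equation}
\label{eq:two}
\sum_{i\in N}U_{v_i}(p^\alpha)=\alpha
\qquad\text{and}\qquad
\sum_{i\in N}U_{v_i}(p^{\alpha+\delta})=\alpha+(|E|-1)\delta .
\end{equation}
In that case, for every submodular $w$, the economy $\M\oplus w$ has an
equilibrium at $p^\lambda$ for some $\lambda\in[0,\alpha+\delta]$. If $v$ is a
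discount valuation, the first equality always holds, and the conclusion extends
to subadditive $w$.
\end{corollary}

\begin{proof}
By \eqref{eq:first} and \eqref{eq:second}, the equalities \eqref{eq:two} say that
$p^\alpha$ and $p^{\alpha+\delta}$ are conflict-free. We check that both vectors
are critical. Suppose $\delta=0$, and let $a,b$ be two goods with
$r_a,r_b\geq\alpha$. Then $D_v(p^\alpha)$ contains every bundle meeting
$\{a,b\}$. Suppose $\delta>0$, so that $|E|\geq3$. Then $D_v(p^\alpha)$ contains
every $B$ with $\nul\neq B\cap E\neq E$, and $D_v(p^{\alpha+\delta})$ contains
every $B$ with $|E\setminus B|\leq1$. Each of these families affinely spans
$\R^A$. So coherence implies \eqref{eq:two}.

Conversely, assume \eqref{eq:two}. We show that the whole path is conflict-free.
Choose $a$ with $r_a\geq\alpha$ and an incumbent $i$ with $v_i(a)=r_a$. Then
$U_{v_i}(p^\alpha)\geq\alpha$, so all other incumbents have indirect utility zero
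at $p^\alpha$. The same is true at the higher prices $p^\lambda$ with
$\lambda\leq\alpha$. Since $v_i\leq v$, these prices are conflict-free. On
$[\alpha,\alpha+\delta]$, both $p^\lambda$ and $U_v(p^\lambda)$ are affine in
$\lambda$. So $\sum_jU_{v_j}(p^\lambda)-U_v(p^\lambda)$ is convex, nonnegative
and zero at the endpoints, and therefore vanishes.

By Lemma~\ref{lem:support}(a), the equilibria of Lemma~\ref{lem:path} give
equilibria of $\M\oplus w$ at the same prices. Taking $w$ additive shows that
$\M$ is coherent. Finally, a discount valuation has $\alpha=0$, and the first
equality then follows from Lemma~\ref{lem:support}(b).
\end{proof}

\begin{corollary}[The unit-demand hierarchy]
\label{cor:hierarchy}
An economy is $(m-1)$-robust for unit-demand valuations if and only if it is
$k$-robust for GS valuations for every $k$. For each $k$ with $1\leq k\leq m-2$,
some economy is $k$-robust but not $(k+1)$-robust for unit-demand valuations.
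\end{corollary}

\begin{proof}
Substitutability to depth $m-1$ is equivalent to GS. If $p$ is critical but not
$(m-1)$-critical, then $A\in\Sup(p)$, and $p$ is conflict-free by
Lemma~\ref{lem:support}(b). So $(m-1)$-coherence is equivalent to coherence, and
parts (ii) and (iii) of the theorem give the first statement.

For the second, take one incumbent with $v(X)=\one[|X|\geq m-k]$, so that
$h(B)=\one[|B|>k]$. At depth $k$, the right-hand sides of \eqref{eq:H1} and
\eqref{eq:H2} are zero. At depth $k+1$, inequality \eqref{eq:H1} fails for
$|R|=k$ and $|T|=2$.
\end{proof}

\section{Welfare interpretation}
\label{sec:welfare}

\subsection{When aggregate welfare is not enough}

For supermodular, superadditive and unrestricted entrants, robustness depends
only on $v$. Lemma~\ref{lem:super} explains why. When $v$ is supermodular, the
incumbents earn no surplus at critical prices, so they have nothing to compete
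over. With substitutes they can earn a surplus, and two incumbents may need the
same good to earn it.

\begin{example}[Same aggregate welfare, different robustness]
\label{ex:coherence}
Let $A=\{a,b,c\}$, and consider two incumbents:
\[
\begin{array}{c|ccccccc}
&a&b&c&ab&ac&bc&abc\\
\hline
v_1&4&4&4&8&7&4&8\\
v_2&4&4&0&4&4&4&4\\
\hline
v&4&4&4&8&8&8&11
\end{array}
\]
The prices $(3,3,0)$ support the allocation $(ac,b)$, so an equilibrium exists
before entry. The aggregate $v$ is a discount valuation with $\delta=1$. At the
critical vector $(3,3,3)$, the individual indirect utilities are $2$ and $1$,
while $U_v=2$. By Lemma~\ref{lem:critical}(a), the additive entrant with values
$(3,3,3)$ destroys equilibrium. If the incumbents merged into one agent with
valuation $v$, equilibrium would survive any one subadditive entrant.
\end{example}

\subsection{Entry and the price level}

When $v$ is additive, prices need not respond to an entrant at all.
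Corollary~\ref{cor:path} describes the next degree of flexibility. If an economy
can absorb every submodular entrant, it can do so by lowering all stand-alone
values $v(a)$ by a common amount $\lambda$, with prices truncated at zero. The
entrant determines only that one number. An entrant who would buy everything at
$p^\alpha$ pushes prices up until she releases one good or the incumbents drop
out. An entrant who would buy only free goods pushes prices down until she buys
one more good or the incumbents take all of $E$.

\section{Relation to existing existence results}
\label{sec:existing}

\subsection{Maximal domains}

\citet{GS} showed that any valuation violating GS can be combined with
unit-demand agents to produce an economy without equilibrium. The proof was
corrected by \citet{Yang17}, whose working paper \citep{Yang15} shows that a
single GS opponent suffices. The first two tests in Proposition~\ref{prop:ud} are
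constructions of this type. Theorem~\ref{thm:main}(ii) adds an exact condition
for each fixed number of unit-demand opponents, and
Corollary~\ref{cor:hierarchy} shows that $m-1$ opponents can be necessary.
Theorem~\ref{thm:main}(iii) extends the two-agent result to several incumbents,
none of whom need be GS.

The results of \citet{DKM}, \citet{BK} and \citet{JT} provide conditions under
which a whole domain of valuations admits equilibrium. Lemma~\ref{lem:cut} uses
the obstruction familiar from that work: the convexified demands clear the market
while the actual demands do not. Most of our entrant classes, however, do not
guarantee equilibrium among their own members. For submodular entrants, the work
in Proposition~\ref{prop:submodular} is to show that obstructions on at most four
goods at a time determine the whole of $v$.

\subsection{Fixed profiles}

The criterion of \citet{BM} decides existence for one profile at a time, and
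\citet{MN} characterizes existence for two agents and three goods. Particular
failures are also known. For example, \citet{FF} exhibit a unit-demand agent and
an XOS agent with no equilibrium. With a single incumbent, parts (iv), (v) and
(ix) of Theorem~\ref{thm:main} list all valuations that have an equilibrium with
every submodular, every XOS or subadditive, and every superadditive partner,
respectively.

\section{Conclusion}
\label{sec:conclusion}

With at least three goods in unit supply, Theorem~\ref{thm:main} characterizes
entry robustness for ten standard classes and every number of entrants.
Superadditive entry alone forces aggregate additivity. The other classes admit
more incumbent economies, including those with discount, premium and threshold
valuations. For the substitutes classes, the incumbents' individual demands must
also be compatible at finitely many critical prices.

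We have considered exact equilibrium only, with all entrants drawn from one
class. Multiple units, groups of entrants from different classes, and the
approximate robustness of replica economies proposed by \citet{Yang26} are not
treated here.

\end{document}
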